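\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate,geometry,upgreek}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cH{\mathcal{H}}
\def\cX{\mathcal{X}}
\def\cQ{\mathcal{Q}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Accelerating Langevin sampling at any sublinear rate via a single smooth flow of finite energy on $\R^d$, $d\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much one fixed smooth flow of finite energy can accelerate the overdamped Langevin dynamics for $\pi\propto\exp(-U)$ on $\R^d$. We assume that $U$ is smooth, that $x\cdot\nabla U$ grows at least like a positive power of $|x|$, and that $\nabla U$ and $\nabla^2U$ grow at most polynomially. This covers all finite Gaussian mixtures. For $d\ge3$ and any function $\omega(A)=o(A)$, we construct a smooth steady $\pi$-preserving flow of polynomial growth whose $L^2(\pi)$ relaxation rate at amplitude $A$ is at least $\omega(A)$ for all large $A$. The relative entropy of warm-start data decays accordingly. The result is optimal: for every smooth flow of finite energy the rate is $o(A)$, and it is bounded if $d=2$. Our flows can exceed the rate $A/\log A$ that limits smooth flows on compact domains, and yet they are not ergodic. They are all smoothly conjugate to one flow with $d-2$ first integrals.
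\end{abstract}

\section{Introduction}

Suppose that one wants to draw samples from a density
$$
\pi(x)\propto e^{-U(x)},\qquad x\in\R^d .
$$
The overdamped Langevin diffusion converges to $\pi$, but it may do so very slowly. A standard remedy is to stir it with a vector field $v$ satisfying $\nabla\cdot(\pi v)=0$, which leads to
\begin{equation}\label{eq:sde}
dX_t=Av(X_t)\,dt-\nabla U(X_t)\,dt+\sqrt2\,dW_t .
\end{equation}
The stirring never reduces the spectral gap \cite{HHS}, although linear drifts give only a bounded gain for a fixed Gaussian target \cite{LNP}. We measure the gain by the resolvent bound $\Psi_A$ of Wei \cite{Wei}, recalled in \eqref{eq:psi}. Up to constants, this is the best exponential rate of convergence in $L^2(\pi)$ that holds with a prefactor independent of $A$. The flow $v$ is \textbf{relaxation enhancing}, in the sense of Constantin, Kiselev, Ryzhik and Zlato\v{s} \cite{CKRZ}, when $\Psi_A\to\infty$.

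On compact manifolds much is known. A flow is relaxation enhancing exactly when $v\cdot\nabla$ has no nonconstant $H^1$ eigenfunction \cite{CKRZ}, and mixing flows exist on every compact manifold of dimension at least three \cite{HPT}. Mixing rates give lower bounds on $\Psi_A$ \cite{FI,CZDE}. The order $A/\log A$ is reached by contact Anosov flows \cite{TZ}, and the corresponding rate is reached by time-dependent flows on tori \cite{ELM,Melzi}. No Lipschitz flow does better \cite{MD,Seis}. The logarithm disappears in examples of anomalous dissipation, where the velocity is only H\"older continuous \cite{AV,HCR}. Applications of enhanced dissipation to sampling are developed in \cite{CFIN,GHT}.

The full space is less well understood. Zlato\v{s} \cite{Zlatos} treated periodic planar flows preserving Lebesgue measure. For Gibbs measures on the plane, arbitrarily fast convergence has been obtained by changing the flow along with the amplitude, by Damak, Franke and Yaakoubi \cite{DFY} for the Gaussian and by Feng, Li, Liu and Xu \cite{FLLX} for confining potentials. The latter authors call such sequences \textbf{asymptotic relaxation enhancing}. They turn to sequences because they expect that a single relaxation enhancing flow on $\R^d$ generally has infinite energy $\int|v|^2d\pi$ \cite[Sections 3.3 and 4.3]{FLLX}. We ask whether one flow of finite energy can replace the sequence, and how fast $\Psi_A$ can then grow.

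Our answers hold for smooth potentials with $x\cdot\nabla U\ge c|x|^a$ at infinity, $a>0$, and with polynomially bounded first and second derivatives (Assumption \ref{ass:U}).
\begin{enumerate}
\item \textbf{Every sublinear rate is attained when $d\ge3$.} For any $\omega(A)=o(A)$ there is a smooth steady flow of polynomial growth, hence of finite energy, such that
$$
\Psi_A\ge\omega(A)\qquad\text{for all large }A
$$
(Theorem \ref{thm:main}). For instance one may take $\omega(A)=A/\log\log A$. For warm-start data the relative entropy then decays at rate $2\omega(A)$.

\item \textbf{Neither the rate nor the dimension can be improved.} Every smooth flow of finite energy has $\Psi_A=o(A)$, and $\Psi_A=O(1)$ if $d=2$. Moreover, such a flow can exceed the order $A/\log A$ only if it has no bounded forward orbit and its gradient is not polynomially bounded (Theorem \ref{thm:upper}).

\item \textbf{No mixing of the flow itself is needed.} The flows in the first item are pushforwards of one flow $v_0$ by smooth $\pi$-preserving diffeomorphisms, and $v_0$ has $d-2$ smooth first integrals.
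\end{enumerate}

The first item is the main result. The upper bounds in the second follow from familiar arguments, and the planar obstruction is already observed in \cite{FLLX}.

Here is the idea of the construction. We remove from $S^3$ an arc that meets every orbit closure of an irrational rotation. What remains is a copy of $\R^3$ carrying an integrable flow with no bounded orbit, and this yields $v_0$. We then insert infinitely many small \emph{plugs}. Each plug scrambles its cross-section down to a very fine scale and then exactly undoes the scrambling. Without noise the plug has no net effect, but a very small amount of noise makes the scrambling irreversible. Every orbit leaves the ball of radius $n$ in a time that does not depend on how fine the plugs are. We can therefore choose the fineness last, and let it increase with $n$ as fast as $\omega$ requires.

Several ingredients have a history. Mirror-symmetric plugs are due to Wilson \cite{Wilson}, and conjugating a simple flow by wild diffeomorphisms is the method of Anosov and Katok \cite{AK}. Self-similar mixers of bounded speed go back to Aizenman \cite{Aizenman} and Depauw \cite{Depauw}. The closest predecessor of our scrambling flow is that of Hess-Childs and Rowan \cite{HCR}, who dissipate all initial data by averaging over cells at every scale. We need a local estimate that tolerates source terms and changes of metric, so we give a separate construction and proof.

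Section \ref{sec:setup} fixes the setting and Section \ref{sec:upper} proves the upper bounds. The plugs are built in Section \ref{sec:plugs} and assembled on $\R^d$ in Section \ref{sec:full}.

\section{Setup and preliminaries}\label{sec:setup}

We write $\jb{x}=(1+|x|^2)^{1/2}$ and normalize $U$ so that $\pi=e^{-U}$ is a probability density. The following assumption is in force throughout.

\begin{assumption}\label{ass:U}
The potential $U$ is smooth on $\R^d$, and there are $a,b,c>0$ such that for all large $|x|$,
$$
x\cdot\nabla U(x)\ge c|x|^a,\qquad |\nabla U(x)|+|\nabla^2U(x)|\le|x|^b .
$$
\end{assumption}

Examples are finite mixtures of nondegenerate Gaussians, polynomial potentials with positive definite leading form, and $U=\jb{x}^a+\mathrm{const}$ for any $a>0$. All moments of $\pi$ are finite.

A \emph{flow} is a smooth time-independent vector field $v$ with $\nabla\cdot(\pi v)=0$. It has \emph{finite energy} if $\int|v|^2d\pi<\infty$, which is the case if $|v|$ grows at most polynomially. The pushforward of $v$ by a diffeomorphism $Z$ is $Z_\#v=(DZ\,v)\circ Z^{-1}$. Except in Section \ref{sec:plugs}, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$.

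\subsection{The semigroup and the resolvent bound}

If $\rho(t)$ is the density of $X_t$, then $q=\rho/\pi$ solves $\partial_tq=\cL_Aq$, where
$$
\cL_A=\cL_0-Av\cdot\nabla,\qquad \cL_0=\operatorname{div}_\pi\nabla,\qquad \operatorname{div}_\pi h=\pi^{-1}\nabla\cdot(\pi h).
$$
We use the following standard facts, valid for every flow with $\int|v|\,d\pi<\infty$ (see \cite[Section 1]{Stannat}). The process \eqref{eq:sde} does not explode and leaves $\pi$ invariant. The semigroup $e^{t\cL_A}$ is a strongly continuous contraction semigroup on $L^2(\pi)$ that preserves positivity, constants and the mean. The domain $D(\cL_A)$ contains $C_c^\infty$, the generator acts by the above formula in the sense of distributions, and
\begin{equation}\label{eq:energy}
\|\nabla f\|^2\le-\operatorname{Re}\langle\cL_Af,f\rangle,\qquad f\in D(\cL_A).
\end{equation}

Let $\cX$ be the space of mean-zero functions in $L^2(\pi)$, and set
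\begin{equation}\label{eq:psi}
\Psi_A=\inf\big\{\|(\cL_A-\ii\lambda)f\|:\ f\in D(\cL_A)\cap\cX,\ \|f\|=1,\ \lambda\in\R\big\}.
\end{equation}
Since $-\cL_A$ is m-accretive on $\cX$, \cite[Theorem 1.3]{Wei} gives
\begin{equation}\label{eq:wei}
\|e^{t\cL_A}\|_{\cX\to\cX}\le e^{\uppi/2-t\Psi_A},\qquad t\ge0,
\end{equation}
with $\uppi=3.14\ldots$. Conversely, a bound $\|e^{t\cL_A}\|_{\cX\to\cX}\le Ke^{-Bt}$ implies $\Psi_A\ge B/K$, by taking the Laplace transform. It is often convenient to measure time in units of the flow, so for $A\ge1$ we put
$$
\nu=1/A,\qquad \cM=-\nu\cL_A=v\cdot\nabla-\nu\cL_0 .
$$

\subsection{Relative entropy for warm-start data}

The relative entropy $\cH(\rho\mid\pi)=\int q\log q\,d\pi$ is always at most $\|q-1\|^2$. If $q\le K$, Taylor's formula shows that it is at least $\|q-1\|^2/(2K)$. Hence \eqref{eq:wei} yields
\begin{equation}\label{eq:entropy}
\cH(\rho(t)\mid\pi)\le2Ke^{\uppi}\,e^{-2t\Psi_A}\,\cH(\rho_0\mid\pi)\qquad\text{whenever }\rho_0\le K\pi .
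\end{equation}

\section{Limits on acceleration by a single flow}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, let Assumption \ref{ass:U} hold, and let $v$ be a flow with $\int|v|\,d\pi<\infty$.
\begin{enumerate}[(i)]
\item $\Psi_A/A\to0$ as $A\to\infty$.
\item If $d=2$, then $\sup_A\Psi_A<\infty$.
\item If $v$ has a bounded forward orbit, or if $|\nabla v|$ grows at most polynomially, then $\Psi_A\le CA/\log A$ for large $A$.
\end{enumerate}
\end{theorem}

We compare the diffusion with pure transport. Let $\Phi_t$ be the flow map of $v$, which preserves $\pi$ wherever it is defined.

\begin{lemma}\label{lem:compare}
Let $f_0\in C_c^\infty\cap\cX$ be real with $\|f_0\|=1$. Suppose that $\Phi_t$ is defined on $\operatorname{supp}f_0$ for $0\le t\le T$, and let $f_t=f_0\circ\Phi_t^{-1}$, extended by zero. If $\int_0^T\|\nabla f_t\|^2dt\le A/2$, then $\Psi_A\le3A/T$.
\end{lemma}

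\begin{proof}
Let $\phi_t=e^{-t\cM}f_0$. Then $\frac{d}{dt}\langle\phi_t,f_t\rangle=-\nu\langle\nabla\phi_t,\nabla f_t\rangle$, and \eqref{eq:energy} gives $\nu\int_0^T\|\nabla\phi_t\|^2dt\le1/2$. By Cauchy--Schwarz, $\|\phi_T\|\ge\langle\phi_T,f_T\rangle\ge1/2$. Now \eqref{eq:wei} gives $T\Psi_A/A\le\uppi/2+\log2<3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider the length of an orbit up to time $T$, or up to its blow-up time if that is earlier. Its $\pi$-average is at most $T\int|v|\,d\pi$, while an orbit that blows up has infinite length. So almost every orbit exists for all time.

(i) Given $T$, apply Lemma \ref{lem:compare} to a fixed $f_0$ supported near a point whose orbit is global. This gives $\limsup_{A\to\infty}\Psi_A/A\le3/T$, and $T$ is arbitrary.

(ii) We may assume $v\not\equiv0$. By Poincar\'e recurrence some nonstationary orbit is recurrent, and by the Poincar\'e--Bendixson theorem it is periodic. Write $\pi v=\nabla^\perp\psi$. Since $\nabla\psi\ne0$ on this orbit, it lies in an annulus foliated by closed level curves of $\psi$. A suitable function of $\psi$ on the annulus gives a nonzero $f\in C_c^\infty\cap\cX$ with $v\cdot\nabla f=0$. Thus $\Psi_A\le\|\cL_0f\|/\|f\|$.

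(iii) Let $\ell(x)=\sup_{B(x,1)}|\nabla v|$. There are a ball $B$ and a constant $K\ge1$ such that, for each $T$, some $x\in B$ satisfies $\int_0^T\ell(\Phi_tx)\,dt\le KT$. In the first case use the bounded orbit. In the second, $\ell\in L^1(\pi)$ and we average over $B$. By Gronwall's inequality, orbits starting in $B(x,e^{-KT}/2)$ stay within distance $1/2$ of $\Phi_tx$ up to time $T$, and $|(D\Phi_t)^{-1}|\le e^{KT}$ along them. Choose $f_0$ supported in this ball with $\|\nabla f_0\|\le Ce^{KT}$. Then $\|\nabla f_t\|\le Ce^{2KT}$, and Lemma \ref{lem:compare} applies with $T=(\log A)/(5K)$ for large $A$.
\end{proof}

\section{Mixing plugs}\label{sec:plugs}

In this section $m=d-1\ge2$, and points of $\R^d$ are written $(t,y)\in\R\times\R^m$. Norms are $L^2$ norms for Lebesgue measure, $\nu\in(0,1]$ is a free parameter, and constants depend only on $d$.

Let $Q=(-1,1)^m$. A \emph{cell} is a translate of $Q$ by an element of $2\mathbb Z^m$. A \emph{subcell} is the image of a cell under $y\mapsto y/5$. Up to a null set, every cell is the union of $5^m$ subcells.

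\subsection{An exact shuffle}

Let $\cG$ be the group of time-one maps of fields $\sigma\in C_c^\infty((0,1)\times Q;\R^m)$ with $\nabla_y\cdot\sigma=0$. We recall a classical fact \cite{AK,BG}. If $Q$ is divided into a grid of congruent cubes, then for any permutation of the cubes some element of $\cG$ maps each cube to its prescribed image up to a set of arbitrarily small measure. Indeed, it suffices to exchange two adjacent cubes, and this is done by a smoothed half-turn inside their union. This fact requires $m\ge2$.

\begin{lemma}\label{lem:shuffle}
Let $q_1,\dots,q_n$, $n=5^m$, be the subcells of $Q$. There is $\varphi\in\cG$ such that $|\varphi(q_j)\cap q_l|=|Q|/n^2$ for all $j,l$.
\end{lemma}

\begin{proof}
Take a fine grid that refines the subcells and whose number of cubes is divisible by $n^2$. Give each cube a source label and a target label in $\{1,\dots,n\}$, so that all $n^2$ pairs of labels occur equally often. If the grid is fine enough, we can arrange that there are disjoint blocks, one for each pair $j,l\ge2$, of the following kind. The block consists of the $2^m$ cubes around a vertex. In coordinates centered at that vertex, the source label is $j$ on $\{y_1<0\}$ and $1$ on $\{y_1>0\}$, and the target label is $l$ on $\{y_2<0\}$ and $1$ on $\{y_2>0\}$. Let $S_j$ be the union of the cubes with source label $j$, and $T_l$ the union of those with target label $l$.

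Fix a nonzero smooth radial function $0\le\chi\le1$ compactly supported inside a block. For $s\in[-1,1]^{(n-1)^2}$, let $\theta_s\in\cG$ rotate $(y_1,y_2)$ through the angle $s_{jl}\chi(y)$ in the block $(j,l)$. On each circle of rotation the overlap of the two half circles changes linearly with the angle. Therefore
$$
|\theta_s(S_j)\cap T_l|=|Q|/n^2+c_0s_{jl},\qquad j,l\ge2,
$$
for some $c_0\ne0$. Choose $\varphi_1,\varphi_2\in\cG$ so that all the symmetric differences $\varphi_1(q_j)\triangle S_j$ and $\varphi_2(T_l)\triangle q_l$ have measure less than $|c_0|/2$. Then
$$
|\varphi_2\theta_s\varphi_1(q_j)\cap q_l|=|Q|/n^2+c_0s_{jl}+e_{jl}(s),\qquad j,l\ge2,
$$
where $e$ is continuous and $|e_{jl}|<|c_0|$. By Brouwer's theorem, $s\mapsto-e(s)/c_0$ has a fixed point. At that point $\varphi=\varphi_2\theta_s\varphi_1$ has the required overlaps for $j,l\ge2$. The remaining overlaps are determined by the row and column sums, which equal $|Q|/n$.
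\end{proof}

\subsection{Repeating the shuffle at small scales}

Fix a field $\sigma$ that generates $\varphi$. Set $w_0=0$ and, for $y\in Q$,
\begin{equation}\label{eq:wN}
w_{N+1}(t,y)=
\begin{cases}
\frac35\,w_N^{\rm per}(3t,5y),&0\le t\le\frac13,\\[2pt]
3\,\sigma(3t-1,y),&\frac13\le t\le\frac23,\\[2pt]
\frac35\,w_N^{\rm per}(3t-2,5y),&\frac23\le t\le1,
\end{cases}
\end{equation}
where $w_N^{\rm per}$ is the $2\mathbb Z^m$-periodic extension. In words, $w_{N+1}$ stirs each subcell, shuffles, and stirs each subcell again. We call $N$ the \emph{depth}. Each $w_N$ is divergence free, belongs to $C_c^\infty((0,1)\times Q)$, and satisfies $|w_N|\le3\|\sigma\|_\infty$. We extend it by zero for $y\notin Q$.

By the Poincar\'e lemma with compact supports, $\sigma=\nabla_y\cdot J$ for a bounded antisymmetric matrix field $J$ supported in a compact subset of $Q$. At any given time, $w_N$ is either zero or of the form $3(3/5)^k\sigma^{\rm per}(\cdot,5^ky)$. Its potential is then $O((3/25)^k)$ and vanishes within distance $c5^{-k}$ of $\partial Q$. Since $3/25<5^{-5/4}$, we obtain antisymmetric $J_N$ with
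\begin{equation}\label{eq:potential}
w_N=\nabla_y\cdot J_N,\qquad |J_N(t,y)|\le C\operatorname{dist}(y,\partial Q)^{5/4}.
\end{equation}

The point of the next estimate is that its constant depends on neither $\nu$ nor $N$.

\begin{proposition}\label{prop:mixer}
Let $0<\nu\le1$ and $(25/3)^N\nu\ge1$. Suppose that $\phi\in C([0,1];L^2(\R^m))\cap L^2(0,1;H^1(\R^m))$ and $h\in L^2$ satisfy
\begin{equation}\label{eq:parabolic}
\partial_t\phi+w_N\cdot\nabla_y\phi=\nu\nabla_y\cdot h ,
\end{equation}
and let $E^2=\nu\int_0^1\int_{\R^m}(|\nabla_y\phi|^2+|h|^2)$. Then each of $\phi(0)$ and $\phi(1)$ is within $CE$ of a constant in $L^2(Q)$.
\end{proposition}

\begin{proof}
For the induction we allow any finite union of cells $\Omega$, and replace $w_N$ in \eqref{eq:parabolic} by $w_N^{\rm per}\mathbf 1_\Omega$. Let $P$ and $P_1$ denote averaging over cells and over subcells. Let $\kappa(\nu)$ be the smallest constant such that
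$$
\|(1-P)\phi(t)\|_{L^2(\Omega)}\le\kappa(\nu)E,\qquad t=0,1,
$$
for all such $\Omega$, all $N$ with $(25/3)^N\nu\ge1$, and all solutions. We must show that $\kappa$ is bounded on $(0,1]$.

\medskip\noindent\textbf{Step 1: a crude bound.}
Let $\Lambda$ be the Fourier multiplier $\min(1,|\xi|)$ on $\R^m$. The Poincar\'e inequality on cells, applied to the low frequencies of $\phi$, gives $\|(1-P)\phi\|\le C\|\Lambda\phi\|$. We also have $\|\Lambda\phi\|\le\|\nabla_y\phi\|$. Testing \eqref{eq:parabolic} with $\Lambda^2\phi$ gives
$$
\Big|\frac{d}{dt}\|\Lambda\phi\|^2\Big|\le C\big(\|\nabla_y\phi\|^2+\|h\|^2\big).
$$
Integrating in time, we get $\kappa(\nu)\le C\nu^{-1/2}$. From now on, norms at a fixed time are taken over $\Omega$.

\medskip\noindent\textbf{Step 2: cell averages are nearly conserved.}
Let $\delta=\nu^{4/5}$. Let $\zeta$ be the periodic function that has mean one on $Q$ and is proportional there to $\min(1,\operatorname{dist}(y,\partial Q)/\delta)$. Then
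$$
\|\zeta-1\|_{L^2(Q)}\le C\delta^{1/2},\qquad\|\nabla\zeta\|_{L^2(Q)}\le C\delta^{-1/2}.
$$
By \eqref{eq:potential}, $|J_N|\le C\nu$ on the support of $\nabla\zeta$. Test the equation with $\zeta$ on one cell, and integrate the transport term by parts using the antisymmetry of $J_N$. This gives
$$
\Big|\frac d{dt}\int_Q\zeta\phi\Big|\le C\nu\int_Q|\nabla\zeta|\,(|\nabla_y\phi|+|h|).
$$
Summing squares over cells, we see that $P(\zeta\phi)$ changes by at most $C(\nu/\delta)^{1/2}E=C\nu^{1/10}E$ between $t=0$ and $t=1$. Also $\|P(\zeta\phi)-P\phi\|\le C\delta^{1/2}\|(1-P)\phi\|$. Hence
\begin{equation}\label{eq:leak}
\|P\phi(1)-P\phi(0)\|\le C\nu^{1/10}(1+\kappa(\nu))E .
\end{equation}

\medskip\noindent\textbf{Step 3: the outer thirds.}
Let $\nu\le3/25$, so that $N\ge1$, and put
$$
\nu'=25\nu/3,\qquad\kappa'=\kappa(\nu'),\qquad e=\nu^{1/10}(1+\kappa')E .
$$
Let $E_1^2$ and $E_3^2$ be the contributions to $E^2$ from the first and last thirds of $[0,1]$. The function $\phi(t/3,y/5)$ solves the problem on $5\Omega$ with depth $N-1$, parameter $\nu'$ and source $\frac15h(t/3,y/5)$. Its value of $E^2$ is exactly $5^mE_1^2$, and squared $L^2$ norms in $y$ are also multiplied by $5^m$. The last third is handled in the same way. Therefore
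\begin{equation}\label{eq:fine}
\|(1-P_1)\phi(t)\|\le\kappa'E_1\ \ (t=0,\tfrac13),\qquad
\|(1-P_1)\phi(t)\|\le\kappa'E_3\ \ (t=\tfrac23,1).
\end{equation}
By \eqref{eq:leak}, $P_1\phi$ changes by at most $Ce$ across each outer third.

\medskip\noindent\textbf{Step 4: the middle third.}
Let $\psi=\mathbf 1_\Omega(P_1-P)\phi(\frac13)$, and set
$$
\alpha_1=\|\psi\|,\qquad\alpha_2=\|(P_1-P)\phi(\tfrac23)\|,\qquad\psi_\delta(y)=\psi(y)\zeta(5y).
$$
Since $\psi$ is constant on subcells, we have $\psi_\delta\in H^1$ and
$$
P_1(\psi_\delta-\psi)=0,\qquad\|\psi_\delta-\psi\|\le C\delta^{1/2}\alpha_1,\qquad\|\nabla\psi_\delta\|\le C\delta^{-1/2}\alpha_1 .
$$
Transport $\psi_\delta$ by the fixed smooth flow of the middle third and use the result as a test function. With $\varphi$ acting in each cell, this gives
$$
\big|\langle\phi(\tfrac13),\psi_\delta\rangle-\langle\phi(\tfrac23),\psi_\delta\circ\varphi^{-1}\rangle\big|\le C\nu^{1/10}E\,\alpha_1 .
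$$
By \eqref{eq:fine}, the first inner product is $\alpha_1^2+O(e\alpha_1)$. For the second, Lemma \ref{lem:shuffle} and $P\psi=0$ give $P_1(\psi\circ\varphi^{-1})=0$. Moreover $P((\psi_\delta-\psi)\circ\varphi^{-1})=0$. So the second inner product has modulus at most
$$
\kappa'E_3\,\alpha_1+C\delta^{1/2}(\alpha_2+\kappa'E_3)\,\alpha_1 .
$$
This proves the first of the inequalities
$$
\alpha_1\le\kappa'E_3+Ce+C\nu^{1/10}\alpha_2,\qquad\alpha_2\le\kappa'E_1+Ce+C\nu^{1/10}\alpha_1 .
$$
The second follows by running the same argument backward from $t=\frac23$. If $\nu\le\nu_*$, for a small constant $\nu_*\le3/25$, adding them gives $\alpha_1+\alpha_2\le C(1+\kappa')E$. Substituting back, we find $\alpha_1\le\kappa'E_3+Ce$ and $\alpha_2\le\kappa'E_1+Ce$.

\medskip\noindent\textbf{Step 5: iteration.}
The projections $1-P_1$ and $P_1-P$ have orthogonal ranges. By Steps 3 and 4,
$$
\|(1-P)\phi(0)\|\le\big((\kappa'E_1)^2+(\kappa'E_3+Ce)^2\big)^{1/2}\le\kappa'E+Ce,
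$$
and the same bound holds at $t=1$. Thus
$$
1+\kappa(\nu)\le(1+C\nu^{1/10})\,(1+\kappa(25\nu/3)),\qquad\nu\le\nu_* .
$$
Iterate until the parameter exceeds $\nu_*$, and then use Step 1. The parameters form a geometric progression, so the product of the factors is bounded.
\end{proof}

\subsection{Adding the mirror image}

Extend $w_N$ to all $t\in\R$ as an odd function of $t$ that vanishes for $|t|\ge1$. Write $\cQ_s=(-s,s)^d$. The \emph{plug of depth $N$} is the steady divergence-free field $\partial_t+w_N\cdot\nabla_y$ on $\R^d$. If $Y_t$ is the flow map of $w_N$ from time $-1$ to time $t$, oddness gives $Y_t=Y_{-t}$. Consequently
\begin{equation}\label{eq:conj}
(t,y)\mapsto(t,Y_t(y))
\end{equation}
is a volume-preserving diffeomorphism, equal to the identity outside a compact subset of $\cQ_1$, which pushes $\partial_t$ forward to the plug.

We call $(f,G,H)$ an \emph{$(N,\nu)$-triple} if $f\in H^1(\cQ_4)$, the function $G$ and the vector field $H$ lie in $L^2(\cQ_4)$, and
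$$
\partial_tf+w_N\cdot\nabla_yf=G+\nu\nabla\cdot H\qquad\text{in }\cQ_4 .
$$
Here $\nabla$ acts on all $d$ variables. The \emph{size} $\cE$ of the triple is defined by
$$
\cE^2=\int_{\cQ_4}\big(|G|^2+\nu|H|^2+\nu|\nabla f|^2\big).
$$
The next result says that a plug of any depth can be removed at bounded cost, and that a deep plug forces $f$ to be nearly constant on its cross-section.

\begin{proposition}\label{prop:plug}
Let $0<\nu\le1$ and $N\ge0$, and let $(f,G,H)$ be an $(N,\nu)$-triple of size $\cE$. There is a $(0,\nu)$-triple $(\tilde f,\tilde G,\tilde H)$ of size at most $C\cE$ that agrees with $(f,G,H)$ outside a compact subset of $\cQ_2$ and has the following properties.
\begin{enumerate}[(i)]
\item There is $F=F(y)$ with $\|\tilde f-F\|_{L^2(\cQ_3)}\le C\cE$. If $N=0$, then also $\|f-F\|_{L^2(\cQ_3)}\le C\cE$.
\item For every constant $c$, one has $\|f-c\|_{L^2(\cQ_2)}\le C\|\tilde f-c\|_{L^2(\cQ_3)}+C\cE$.
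\item If $(25/3)^N\nu\ge1$, then $\|\tilde f-c\|_{L^2((-3,3)\times Q)}\le C\cE$ for some constant $c$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $w=w_N$. After subtracting a constant from $f$, the Poincar\'e inequality gives $\sqrt\nu\|f\|\le C\cE$. Multiply $f$ by a cutoff in $y$ that equals one on $[-3,3]^m$ and is supported in $(-4,4)^m$. The cutoff is constant on the support of $w$. We may therefore assume that the equation holds on $(-4,4)\times\R^m$, with size at most $C\cE$, and nothing has changed on $\cQ_3$.

\medskip\noindent\textbf{Step 1: reduction to \eqref{eq:parabolic}.}
Write $H=(H_0,H')\in\mathbb C\times\mathbb C^m$. Let $M$ be convolution in $y$ with a mollifier of width $\nu$, and set $\phi_1=M(f-\nu H_0)$. Then
$$
\nu^{-1}\|\phi_1-f\|+\|\nabla_y\phi_1\|\le C(\|\nabla f\|+\|H\|),
$$
and
$$
\partial_t\phi_1+w\cdot\nabla_y\phi_1=MG+\nu\nabla_y\cdot MH'+(1-M)(w\cdot\nabla_yf)+\nabla_y\cdot\big(w(\phi_1-f)\big).
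$$
For any $\psi\in L^2$, the function $(1-M)\psi$ is the $y$-divergence of a field of norm at most $C\nu\|\psi\|$. Since $w$ is bounded, the right side is $MG+\nu\nabla_y\cdot h_1$ with $\sqrt\nu\|h_1\|\le C\cE$.

Let $\phi_2$ solve $\partial_t\phi_2+w\cdot\nabla_y\phi_2-\nu\Delta_y\phi_2=MG$ with $\phi_2(-4)=0$. The energy estimate gives $\|\phi_2\|+\sqrt\nu\|\nabla_y\phi_2\|\le C\cE$. Thus $\phi=\phi_1-\phi_2$ and $h=h_1-\nabla_y\phi_2$ solve \eqref{eq:parabolic} on $(-4,4)\times\R^m$, and
\begin{equation}\label{eq:phi}
\|\phi-f\|+\sqrt\nu\,\big(\|\phi\|+\|\nabla_y\phi\|+\|h\|\big)\le C\cE .
\end{equation}
Since $\phi\in L^2_tH^1_y$ and $\partial_t\phi\in L^2_tH^{-1}_y$, the map $t\mapsto\phi(t)$ is continuous into $L^2(\R^m)$.

\medskip\noindent\textbf{Step 2: reflection.}
Let $\chi(y)$ be a fixed bounded Lipschitz function that is constant on $Q$. Suppose that $\chi w$ is odd about the midpoint of an interval $[s,s']\subset[-3,3]$. Then $D(t)=\chi\,(\phi(t)-\phi(s+s'-t))$ vanishes at the midpoint and solves
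$$
\partial_tD+w\cdot\nabla_yD=\nu\chi\,\nabla_y\cdot\big(h(t)+h(s+s'-t)\big).
$$
Testing with $D$ and using \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:reflect}
\|\chi\,(\phi(s)-\phi(s'))\|_{L^2(\R^m)}\le C\cE .
\end{equation}
We may take $\chi=1$ when $[s,s']$ equals $[-1,1]$ or is contained in $\{|t|\ge1\}$. For arbitrary $s,s'$ we may take a $\chi$ that vanishes on $Q$ and equals one outside $(-\frac32,\frac32)^m$. Hence $F=\int_1^2\phi(t)\,dt$ satisfies
\begin{equation}\label{eq:F}
\|F-\phi(1)\|_{L^2(\R^m)}+\|f-F\|_{L^2(\cQ_3\setminus\cQ_{3/2})}+\sqrt\nu\,\|\nabla F\|_{L^2(\R^m)}\le C\cE .
\end{equation}
If $N=0$, then $\chi=1$ is allowed for all $s,s'$, which proves the second assertion in (i).

\medskip\noindent\textbf{Step 3: removing the plug.}
Choose $\vartheta\in C_c^\infty(\cQ_2)$ equal to one on $\cQ_{3/2}$, and define
$$
\tilde f=(1-\vartheta)f+\vartheta F,\qquad\tilde H=(1-\vartheta)H,\qquad
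\tilde G=(1-\vartheta)G+\nu H\cdot\nabla\vartheta+(F-f)\partial_t\vartheta .
$$
Since $(1-\vartheta)w=0$, this is a $(0,\nu)$-triple. The bound on its size and the first assertion in (i) follow from \eqref{eq:F}. Proposition \ref{prop:mixer} controls $\phi(1)$ on $Q$, and together with \eqref{eq:F} and (i) it gives (iii).

For (ii), let $\chi(y)$ equal one on $(-2,2)^m$ and be supported in $(-3,3)^m$. Test \eqref{eq:parabolic} with $\chi^2(\phi-c)$. The transport term drops out, and for $|t|\le2$ we get
$$
\|\chi(\phi(t)-c)\|_{L^2(\R^m)}\le C\|\chi(\phi(1)-c)\|_{L^2(\R^m)}+C\cE .
$$
Now use \eqref{eq:phi} on the left, and \eqref{eq:F} and (i) on the right.
\end{proof}

\section{Relaxation enhancing flows on the full space}\label{sec:full}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and let Assumption \ref{ass:U} hold. There are a constant $C$ and a flow $v_0$ of polynomial growth, having $d-2$ smooth first integrals that are independent almost everywhere, with the following property. For every function $\omega$ with $\omega(A)/A\to0$ as $A\to\infty$, there is a smooth $\pi$-preserving diffeomorphism $Z$ of $\R^d$ such that $v=Z_\#v_0$ satisfies $|v|\le C|v_0|$ and
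$$
\Psi_A\ge\omega(A)\qquad\text{for all sufficiently large }A .
$$
In particular $v$ has finite energy. For these $A$ and every initial density $\rho_0\le K\pi$,
$$
\cH(\rho(t)\mid\pi)\le2Ke^{\uppi}e^{-2\omega(A)t}\,\cH(\rho_0\mid\pi),\qquad t\ge0 .
$$
\end{theorem}

We first construct $v_0$, then insert plugs of unspecified depths, and finally prove a resolvent estimate that is uniform in the depths.

\subsection{An integrable flow without bounded orbits}

\begin{proposition}\label{prop:base}
Let $d\ge3$. There is $p\ge b$, depending only on $U$ and $d$, such that for every $L>0$ there is a flow $v_0$ of polynomial growth with
\begin{equation}\label{eq:v0}
|v_0(x)|\ge\jb{x}^L,\qquad|\nabla v_0(x)|\le C_L\jb{x}^p|v_0(x)| .
\end{equation}
This flow has no bounded forward orbit, and it has $d-2$ smooth first integrals that are independent almost everywhere.
\end{proposition}

\begin{proof}
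Let $k$ be large and put $\gamma(x)=\jb{x}^ke^{-|x|^2}$, in any dimension. Multiplicative constants in this proof may depend on $k$.

\medskip\noindent\textbf{Step 1: a rotation of the sphere.}
On $S^3\subset\mathbb C^2$, let $V$ generate $(z_1,z_2)\mapsto(e^{\ii t}z_1,e^{\ii\sqrt2t}z_2)$. This field has no zeros, and its flux form $\mathcal F=\iota_V\mathrm{vol}$ is closed. Its orbit closures are the level sets of $|z_1|^2$. Each of them meets the arc
$$
\Gamma=\{(\cos s,\sin s):0\le s\le\uppi/2\}.
$$
Hence $S^3\setminus\Gamma$ contains no nonempty compact invariant set.

The field $V$ is nowhere tangent to $\Gamma$. So a slight extension of $\Gamma$ lies in a thin strip transverse to $V$, and $\mathcal F$ is an area form on this strip. Choose coordinates $(\xi_2,\xi_3)$ on the strip with $\Gamma=\{\xi_2=0,|\xi_3|\le1\}$. By reparametrizing $\xi_2$ we arrange that $\mathcal F=d\xi_2\wedge d\xi_3$. Taking the flow time as a further coordinate $\xi_1$, we obtain a chart around $\Gamma$ in which
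$$
\Gamma=\{(0,0)\}\times[-1,1],\qquad\mathcal F=d\xi_2\wedge d\xi_3 .
$$

\medskip\noindent\textbf{Step 2: sending the arc to infinity.}
The chart contains a closed solid ellipsoid, centered at the origin, with semi-axes $l_1,l_2>0$ and $l_3>1$. Choose smooth positive functions $a_1,a_2,a_3$ on $[1,\infty)$ with $a_j'<0$, such that $a_j(r)=l_j/r$ near $r=1$ and
$$
a_1(r)=1/r,\qquad a_2(r)=\gamma(r),\qquad a_3(r)=1+1/r\qquad\text{for large }r .
$$
For $r\ge1$ and $\theta\in S^2$, put $Y(r\theta)=(a_1(r)\theta_1,a_2(r)\theta_2,a_3(r)\theta_3)$. The images of the spheres are strictly nested ellipsoids that shrink to $\Gamma$, and
\begin{equation}\label{eq:jac}
\det DY=\frac{a_1a_2a_3}{r^2}\sum_{j=1}^3\frac{a_j'}{a_j}\theta_j^2\ne0 .
\end{equation}
So $Y$ maps $\{|x|\ge1\}$ diffeomorphically onto the solid ellipsoid minus $\Gamma$. Near $|x|=1$, it is the inversion $x\mapsto x/|x|^2$ followed by a smooth embedding of the closed unit ball. By the disc theorem \cite{Palais}, that embedding extends to a diffeomorphism $\R^3\cup\{\infty\}\to S^3$. This extends $Y$ to a diffeomorphism $\R^3\to S^3\setminus\Gamma$.

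Define $u$ on $\R^3$ by $\iota_u(dx_1\wedge dx_2\wedge dx_3)=Y^*\mathcal F$. It is smooth, divergence free and nowhere zero, and $Y$ maps its orbits into those of $V$. So $u$ has the first integral $|z_1|^2\circ Y$. It has no bounded forward orbit, because the limit set of such an orbit would be compact and invariant.

For large $r$ we have $u=\nabla Y_2\times\nabla Y_3$ and $|\nabla Y_1|\le Cr^{-2}$. Also $|u\cdot\nabla Y_1|=|\det DY|\ge c\gamma r^{-5}$ by \eqref{eq:jac}. It follows that on all of $\R^3$,
\begin{equation}\label{eq:u}
|u|\ge c\jb{x}^{-3}\gamma,\qquad|u|+|\nabla u|\le C\jb{x}^2\gamma .
\end{equation}

\medskip\noindent\textbf{Step 3: adapting to $\pi$.}
On $\R^3\times\R^{d-3}$ set $\bar u(x',x'')=\gamma(x'')\,(u(x'),0)$, omitting $x''$ if $d=3$. This field is divergence free and has no bounded forward orbit. The coordinates of $x''$ are $d-3$ additional first integrals.

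Since $U$ increases along rays far from the origin, there is a diffeomorphism $R$ of $\R^d$ with $R(x)=\sqrt{U(x)}\,x/|x|$ for large $|x|$. To obtain it, interpolate along rays with a small multiple of the identity. By Assumption \ref{ass:U}, the quantities $R$, $DR$, $(DR)^{-1}$ and $D^2R$ grow at most polynomially, and $\jb{R(x)}\ge c\jb{x}^{a/2}$. Outside a compact set, $\pi=e^{-|R|^2}$. Define $v_0$ by pulling back the flux:
$$
\pi v_0=(\det DR)\,(DR)^{-1}(\bar u\circ R).
$$
Then $v_0$ is a flow, and $R$ maps its orbits to those of $\bar u$. Write $R=(R',R'')$ and $S=\jb{R'}^k\jb{R''}^k$. By \eqref{eq:u} there is $p_1$, independent of $k$, such that
$$
|v_0|\ge c\jb{x}^{-p_1}S,\qquad|v_0|+|\nabla v_0|\le C\jb{x}^{p_1}S .
$$
The function $S$ grows at most polynomially, and $S\ge c\jb{x}^{ak/2}$. Take $p=\max(b,2p_1)$, choose $k$ with $ak/2\ge L+p_1$, and multiply $v_0$ by a large constant.
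\end{proof}

From now on we fix $v_0$ with
\begin{equation}\label{eq:L}
L=(d+2)p+d+3 .
\end{equation}

\subsection{Inserting the plugs}

Let $r(x)=\varepsilon_0\jb{x}^{-p}$, where $\varepsilon_0$ is small. Take a maximal family of points $x_j$ such that the balls $B(x_j,r(x_j)/10)$ are disjoint, and put
$$
r_j=r(x_j),\qquad s_j=|v_0(x_j)|,\qquad\tau_j=r_j/s_j,\qquad B_j=B(x_j,r_j/4).
$$
Over distances $O(r_j)$ from $x_j$, the functions $r$, $|v_0|$ and $\pi$ change by factors $1+O(\varepsilon_0)$, and the direction of $v_0$ changes by $O(\varepsilon_0)$. This follows from \eqref{eq:v0} and $p\ge b$. In particular the balls $B_j$ form a locally finite cover of $\R^d$.

Use the coordinates $x=x_j+r_jO_j\xi$, where $O_j$ is a rotation taking $e_1$ to $v_0(x_j)/s_j$. On $\cQ_{10}$, the field $\tau_jv_0$ and the function $\pi/\pi(x_j)$ are $O(\varepsilon_0)$-close in $C^1$ to $e_1$ and to $1$. On the hyperplane $\{\xi_1=0\}$, reparametrize one coordinate so that the flux of their product becomes Lebesgue measure. Then follow the flow of $\tau_jv_0$. We obtain a smooth chart $\Xi_j:\cQ_5\to\R^d$, which in the $\xi$ coordinates is $O(\varepsilon_0)$-close in $C^1$ to the identity, and in which
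\begin{equation}\label{eq:chart}
v_0=\tau_j^{-1}\partial_t,\qquad d\pi=\pi(x_j)r_j^d\,dt\,dy .
\end{equation}
The box $D_j=\Xi_j(\cQ_1)$ contains $B(x_j,r_j/2)$. Each $\Xi_j(\cQ_5)$ meets at most $n_d$ others, with $n_d$ depending only on $d$. Where two charts overlap, their $t$-coordinates differ by a constant plus $O(\varepsilon_0)$.

Let $\eta=1/(100n_d)$, and fix $\varepsilon_0$ small compared with $\eta$. We choose $t_j\in[-\frac12,\frac12]$ one after another so that the slabs
$$
\Xi_j\big([t_j-10\eta,t_j+10\eta]\times[-4,4]^{m}\big)
$$
are pairwise disjoint. This is possible because each earlier neighboring slab excludes an interval of values $t_j$ of length at most $50\eta$. Inside the $j$th slab we use two charts on $\cQ_4$,
$$
\Theta_j(t,y)=\Xi_j(t_j+\eta t,y),\qquad\Theta_j'(t,y)=\Xi_j\big(t_j+\eta(t+\tfrac{11}2+\tfrac{y_1}{10}),y\big).
$$
In both, $v_0=(\eta\tau_j)^{-1}\partial_t$ and $\pi$ is a constant multiple of Lebesgue measure. The two images of $\cQ_2$ are disjoint, and the image of $\cQ_4$ under either chart misses the image of $\cQ_1$ under the other. The slight tilt of the second chart will rule out nonzero frequencies.

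Given any depths $N_j\ge0$, define
\begin{equation}\label{eq:v}
v=(\eta\tau_j)^{-1}\big(\partial_t+w_{N_j}\cdot\nabla_y\big)\qquad\text{in each of the charts }\Theta_j,\ \Theta_j',
\end{equation}
and $v=v_0$ elsewhere. The definitions agree on overlaps, so $v$ is smooth. The maps \eqref{eq:conj} have disjoint and locally finite supports. They combine into a smooth $\pi$-preserving diffeomorphism $Z$ with $v=Z_\#v_0$. Since the fields $w_N$ are uniformly bounded, $|v|\le C|v_0|$.

Here and below, constants may depend on $U$, $v_0$ and the charts. They do not depend on $j$, on $A$, or on the depths. We say that the index $j$ is \emph{active} for the amplitude $A$ if
$$
(25/3)^{N_j}\ge As_j .
$$

\subsection{The resolvent estimate}

Define $\beta(x)^2=e^{U(x)}\jb{x}^{dp-L}$. This function changes by a bounded factor on each $\Xi_j(\cQ_5)$. Since $x\cdot\nabla U\to\infty$, there is an integer $n_0\ge1$ such that $\beta$ increases along rays in $\{|x|\ge n_0\}$. By \eqref{eq:L},
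\begin{equation}\label{eq:sum}
\sum_j\pi(D_j)\,\beta(x_j)^2\jb{x_j}^{2p+2}\le C\int_{\R^d}\jb{x}^{-d-1}dx<\infty .
\end{equation}
We begin with the frequency $\lambda=0$.

\begin{proposition}\label{prop:zero}
For each integer $n\ge n_0$ there is $C_n$, independent of the depths and of $A\ge1$, with the following property. If all $j$ with $|x_j|\ge n$ are active, then for $f\in D(\cL_A)$,
$$
\Big\|f-\int f\,d\pi\Big\|\le C_nE,\qquad\text{where }E^2=\|\cM f\|^2+\nu\|\nabla f\|^2 .
$$
\end{proposition}

\begin{proof}
With $g=\cM f$ and $h=\nabla f$, we have
\begin{equation}\label{eq:global}
v\cdot\nabla f=g+\nu\operatorname{div}_\pi h .
\end{equation}

\medskip\noindent\textbf{Step 1: removing all plugs.}
Let $\Theta$ be $\Theta_j$ or $\Theta_j'$, and set $\tau=\eta\tau_j$ and $\nu_j=\nu/s_j\le1$. Then \eqref{eq:global} says that
$$
\big(f\circ\Theta,\ \tau\,g\circ\Theta,\ \tau s_j(D\Theta)^{-1}h\circ\Theta\big)
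$$
is an $(N_j,\nu_j)$-triple. The singular values of $D\Theta$ are comparable to $r_j$, so the size of this triple satisfies the two-sided bound
\begin{equation}\label{eq:size}
\cE^2\asymp\frac1{\pi(x_j)r_j^ds_j}\int_{\Theta(\cQ_4)}\Big(\frac{r_j^2}{s_j}|g|^2+\nu|h|^2+\nu r_j^2|\nabla f|^2\Big)d\pi .
\end{equation}
In particular $\cE\le C\beta(x_j)E$.

Apply Proposition \ref{prop:plug} in every such chart. The modifications have disjoint supports, so they produce globally defined $\tilde f,\tilde g,\tilde h$ with
\begin{equation}\label{eq:tilde}
v_0\cdot\nabla\tilde f=\tilde g+\nu\operatorname{div}_\pi\tilde h .
\end{equation}
Formula \eqref{eq:size} also holds for $(\tilde f,\tilde g,\tilde h)$, in the charts $\Theta_j,\Theta_j'$ and in the chart $\Xi_j$ with $\tau=\tau_j$. Each $\Xi_j(\cQ_4)$ meets boundedly many plugs, and the weights in \eqref{eq:size} are comparable for neighboring charts. Therefore \eqref{eq:tilde} gives, in the chart $\Xi_j$, a $(0,\nu_j)$-triple of size at most $C\beta(x_j)E$.

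\medskip\noindent\textbf{Step 2: active boxes.}
By the case $N=0$ of Proposition \ref{prop:plug}(i), $\tilde f\circ\Xi_j$ is within $C\beta(x_j)E$ of a function of $y$ in $L^2(\cQ_3)$. Suppose that $j$ is active. Then part (iii), in the chart $\Theta_j$, shows that $\tilde f\circ\Xi_j$ is within $C\beta(x_j)E$ of a constant $c_j$ on $(t_j-\eta,t_j+\eta)\times Q$. Together these facts give
\begin{equation}\label{eq:box}
\int_{D_j}|\tilde f-c_j|^2d\pi\le C\pi(D_j)\beta(x_j)^2E^2 .
\end{equation}
If $j$ and $l$ are active and $B_j\cap B_l\ne\emptyset$, then $D_j\cap D_l$ contains a ball of radius comparable to $r_j$. Hence
\begin{equation}\label{eq:neighbor}
|c_j-c_l|\le C\beta(x_j)E .
\end{equation}

\medskip\noindent\textbf{Step 3: the exterior.}
Every $B_j$ that meets $\{|x|\ge n+1\}$ has an active index. Finitely many of these balls meet the connected sphere $\{|x|=n+1\}$. By \eqref{eq:neighbor}, their constants $c_j$ are all within $C_nE$ of a single constant $c_*$.

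Now let $x\in B_j$ with $|x|\ge n+1$, and join $x$ radially to this sphere. The segment meets at most $C\jb{x_j}^{p+1}$ balls $B_l$. All of them satisfy $\beta(x_l)\le C\beta(x_j)$, because $\beta$ increases along the segment. Chaining \eqref{eq:neighbor}, and using $\inf\beta>0$, we get
$$
|c_j-c_*|\le C_n\jb{x_j}^{p+1}\beta(x_j)E .
$$
Combining this with \eqref{eq:box} and \eqref{eq:sum} yields
\begin{equation}\label{eq:exterior}
\int_{|x|\ge n+1}|\tilde f-c_*|^2d\pi\le C_nE^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: the interior.}
Let $|x|\le n+1$. The forward orbit of $x$ under $v_0$ is unbounded, so an injective segment of it reaches the set $\{|\cdot|>n+1\}$. A thin flow box around this segment gives a chart $\Xi$, smooth on the closure of $\cQ_4$, with the following properties. In this chart $v_0$ is a constant multiple of $\partial_t$, and $\pi$ is a constant multiple of Lebesgue measure. Moreover $x\in\Xi(\cQ_3)$, and $\Xi(I\times(-3,3)^m)$ lies in $\{|\cdot|>n+1\}$ for some open interval $I\subset(-3,3)$.

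Finitely many of the sets $\Xi(\cQ_3)$ cover the closed ball of radius $n+1$. They are chosen using only $n$ and $v_0$. By Step 1, equation \eqref{eq:tilde} gives in each of these charts a $(0,\nu)$-triple of size at most $C_nE$. So $\tilde f\circ\Xi$ is within $C_nE$ of a function of $y$ in $L^2(\cQ_3)$. By \eqref{eq:exterior}, applied on $I\times(-3,3)^m$, that function is within $C_nE$ of $c_*$. We conclude that $\|\tilde f-c_*\|\le C_nE$.

Finally, $f=\tilde f$ outside the sets $\Theta(\cQ_2)$, where $\Theta$ runs over all $\Theta_j$ and $\Theta_j'$. On these sets Proposition \ref{prop:plug}(ii) gives
$$
\int_{\Theta(\cQ_2)}|f-c_*|^2d\pi\le C\int_{\Theta(\cQ_3)}|\tilde f-c_*|^2d\pi+C\pi(D_j)\beta(x_j)^2E^2 .
$$
Here we used that $\Theta(\cQ_3)$ meets no other modified region. Summing and using \eqref{eq:sum}, we obtain $\|f-c_*\|\le C_nE$. Replacing $c_*$ by the mean of $f$ can only decrease the left side.
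\end{proof}

\begin{proposition}\label{prop:all}
For each integer $n\ge n_0$ there is $T_n<\infty$, independent of the depths and of $A\ge1$, such that $\Psi_A\ge A/T_n$ whenever all $j$ with $|x_j|\ge n$ are active.
\end{proposition}

\begin{proof}
Suppose that $f\in D(\cL_A)\cap\cX$ and $\lambda\in\R$ satisfy
$$
\|f\|=1,\qquad(\cM-\ii\lambda)f=g,\qquad\|g\|\le\varepsilon^2 .
$$
We derive a contradiction when $\varepsilon\in(0,1)$ is small in terms of $n$ alone. By \eqref{eq:energy}, $\nu\|\nabla f\|^2\le\varepsilon^2$.

\medskip\noindent\textbf{Step 1: the modulus of $f$ is nearly one.}
We have $f=\int_0^\infty e^{-t+\ii\lambda t}e^{-t\cM}(f+g)\,dt$. Positivity of the semigroup gives $|f|\le(1+\cM)^{-1}(|f|+|g|)$. Hence $F=(1+\cM)^{-1}|f|$ satisfies $\|F\|\ge1-\varepsilon^2$. On the other hand, \eqref{eq:energy} gives
$$
1=\|F+\cM F\|^2\ge\|F\|^2+2\nu\|\nabla F\|^2+\|\cM F\|^2 .
$$
So $\|\cM F\|^2+\nu\|\nabla F\|^2\le2\varepsilon^2$. By Proposition \ref{prop:zero}, $|f|=F+\cM F$ is within $C_n\varepsilon$ of a nonnegative constant. Since $\|f\|=1$,
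\begin{equation}\label{eq:modulus}
\big\|\,|f|-1\big\|\le C_n\varepsilon .
\end{equation}

\medskip\noindent\textbf{Step 2: a first bound on $\lambda$.}
Fix an index $j$ with $|x_j|\ge n$, and a cutoff $\chi\in C_c^\infty$ with $0\le\chi\le1$ that equals one on $\Xi_j(\cQ_5)$. Both depend only on $n$. Test the equation with $\chi^2f$ and take imaginary parts. Since $|v|\le C|v_0|$, this gives
$$
|\lambda|\,\|\chi f\|^2\le\big(\|g\|+C_n\|\nabla f\|\big)\|\chi f\| .
$$
For small $\varepsilon$, \eqref{eq:modulus} implies $\|\chi f\|\ge\|\chi\|/2$. Therefore $\sqrt\nu\,|\lambda|\le C_n\varepsilon$.

\medskip\noindent\textbf{Step 3: the two tilted plugs force $\lambda$ to be small.}
Let $\mu=\eta\tau_j\lambda$. In either of the charts $\Theta_j,\Theta_j'$, the equation reads
$$
(\partial_t+w_{N_j}\cdot\nabla_y-\ii\mu)f=G+\nu_j\nabla\cdot H,\qquad\int_{\cQ_4}\big(|G|^2+\nu|H|^2+\nu|\nabla f|^2\big)\le C_n\varepsilon^2 .
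$$
If $H_0$ is the $t$-component of $H$, then $e^{-\ii\mu t}(f,\,G+\ii\mu\nu_jH_0,\,H)$ is an $(N_j,\nu_j)$-triple. By Step 2 its size is at most $C_n\varepsilon$. Since $j$ is active, Proposition \ref{prop:plug}(iii) shows that $f$ is within $C_n\varepsilon$ of a constant multiple of $e^{\ii\mu t}$ in $L^2(\{2<|t|<3\}\times Q)$. This holds in each of the two charts.

In the coordinates of $\Theta_j$, both regions contain $(\frac{13}5,3)\times Q$. On this set $f$ is thus within $C_n\varepsilon$ of both
$$
c\,e^{\ii\mu t}\qquad\text{and}\qquad c'e^{\ii\mu(t-y_1/10)}
$$
for some constants $c,c'$. By \eqref{eq:modulus}, $|c'|\ge1/2$ for small $\varepsilon$. It follows that $e^{-\ii\mu y_1/10}$ is within $C_n\varepsilon$ of a constant in $L^2(-1,1)$. This forces $\min(1,|\mu|)\le C_n\varepsilon$, so $|\lambda|\le C_n\varepsilon$ for small $\varepsilon$.

Now $\|\cM f\|\le\|g\|+|\lambda|\le C_n\varepsilon$. Since $f$ has mean zero, Proposition \ref{prop:zero} gives $1=\|f\|\le C_n\varepsilon$. This is the desired contradiction.
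\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The numbers $T_n$ are now fixed, and the depths are still free. Since $\omega(A)=o(A)$, there are numbers $1\le A_{n_0}<A_{n_0+1}<\cdots$ tending to infinity such that
$$
\omega(A)\le A/T_n\qquad\text{for all }A\ge A_n .
$$
If $n\le|x_j|<n+1$ with $n\ge n_0$, choose $N_j$ so that $(25/3)^{N_j}\ge A_{n+1}s_j$. Let the remaining depths be zero, and define $v$ by \eqref{eq:v}.

Suppose that $A_n\le A\le A_{n+1}$. Then every $j$ with $|x_j|\ge n$ is active, and Proposition \ref{prop:all} gives $\Psi_A\ge A/T_n\ge\omega(A)$. This covers all $A\ge A_{n_0}$. The entropy estimate follows from \eqref{eq:entropy}.
\end{proof}

\begin{remark}
The flow $v$ inherits bounded smooth first integrals from $v_0$. This is consistent with the criterion of \cite{CKRZ}, which concerns only eigenfunctions in $H^1$. On a compact manifold every diffeomorphism preserves $H^1$, and this is how \cite{FLLX} transfers relaxation enhancing flows between targets on the torus. On $\R^d$, a smooth $\pi$-preserving diffeomorphism need not preserve $H^1(\pi)$.
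\end{remark}

\begin{remark}
Theorem \ref{thm:main} concerns the dynamics in continuous time. By Theorem \ref{thm:upper}(iii), any rate beyond $A/\log A$ requires $\nabla v$ not to be polynomially bounded, and we make no claim about the cost of discretizing these flows. We do not know whether every sublinear rate can be reached by a bounded smooth flow, even for the standard Gaussian on $\R^3$.
\end{remark}

\end{document}
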